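# Efficient Estimation for the Cox Proportional Hazards Cure Model with Many Covariates: Error Bounds and the Critical Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the Cox proportional hazards (PH) cure model, a logistic regression describes who is susceptible and a Cox regression describes when susceptible subjects fail. The log-likelihood need not be concave, and the profiled baseline hazard is defined only implicitly. We prove finite-sample expansions for the global maximizer of the profile likelihood, with $n$ subjects and $d\le n^{2/3-\varepsilon}$ regression coefficients. The covariates, the cumulative hazard and the parameter space may all be unbounded, and no sparsity is assumed. Every studentized contrast is within Kolmogorov distance $O\{(d+n^\varepsilon)/\sqrt n\}$ of the standard normal law. Hence the estimator is asymptotically normal and efficient when $d=o(\sqrt n)$. We identify the leading bias, and show that this condition is sharp and that the rate is optimal for $d\ge n^\varepsilon$. A half-sample jackknife remains efficient throughout $d\le n^{2/3-\varepsilon}$. Each standard error requires one additional fit.

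## 1. Introduction

The Cox PH cure model is due to Kuk and Chen (1992). It is usually fitted by the EM algorithms of Peng and Dear (2000) and Sy and Taylor (2000). Fang, Li and Sun (2005) and Lu (2008) developed large-sample theory for the maximum likelihood estimator. Lu assumes a bounded baseline cumulative hazard, a restriction discussed by Musta, Patilea and Van Keilegom (2022, Section 5.1).

Mohammad, Hirose, Surya and Yao (2019) approach the problem by expanding the profile likelihood. Their Theorem 4 asserts asymptotic linearity and efficiency for bounded covariates and a compact parameter set. All these results keep the dimension fixed, and none bounds the error of the normal approximation.

More is known in other settings. Cheng and Kosorok (2008) refine the profile likelihood theory of Murphy and van der Vaart (2000) to second order, in fixed dimension. Andresen and Spokoiny (2014) give finite-sample expansions under abstract moment and identifiability conditions. They need the total dimension, including a sieve for the nuisance parameter, to be $o(\sqrt n)$. Xia, Nan and Li (2023) study a debiased lasso in the ordinary Cox model, with dimension below $\sqrt n$.

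For parametric models, the barrier at $\sqrt n$ goes back to Portnoy (1988). The work closest in form to ours is Lin, Su, Mou, Ding and Wainwright (2024). For smooth finite-dimensional Z-estimators, they derive the leading bias and show that the jackknife works almost up to $n^{2/3}$. They assume a convergence rate or deduce it from concavity. Their theorem does not cover the cure likelihood, which has one nuisance parameter per observed event.

We prove results of this strength for the cure model, under elementary assumptions. Two ideas drive the proof. First, a data-processing inequality, applied subject by subject, bounds the nonconcave part of the likelihood over the whole parameter space. Second, to first order the baseline hazard depends on the regression error only through a few deterministic curves of contrasts. The baseline is therefore estimated much more accurately than the full coefficient vector.

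Section 2 describes the model. Section 3 gives the estimators and the theorems, Section 4 proves sharpness, and Section 5 is a short discussion. The theorems are proved in the Supplementary Material.

## 2. Cox PH Cure Model

Let $X=(W',Z')'\in\mathbb R^d$, where $W$ contains an intercept and may share components with $Z$. Write $\theta=(b',\beta')'$, $\psi(x)=\log(1+e^x)$ and $p_b=\psi'(b'W)$. The susceptibility indicator $V$ and the event time $T^*$ satisfy
$$P(V=1\mid X)=p_{b_0},\qquad P(T^*>t\mid V=1,X)=\exp\{-e^{\beta_0'Z}\Lambda_0(t)\},$$
and $T^*=\infty$ when $V=0$. The cumulative hazard $\Lambda_0$ vanishes at zero, is finite and continuous on $[0,\tau)$, and tends to infinity at $\tau\le\infty$. The endpoint $\tau$ is unknown.

The censoring time $C$ is independent of $(V,T^*)$ given $X$. We observe $n$ independent copies of $(T,\delta,X)$, where $T=T^*\wedge C$ and $\delta=V1\{T^*\le C\}$. We write $Y(t)=1\{T\ge t\}$, and $P_n$ for the empirical measure.

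## 3. Estimation

### 3.1 The Profile Likelihood Estimator

With $u=e^{\beta'Z}\Lambda(T)$, one subject contributes
$$\ell(\theta,\Lambda)=\delta\big[\log\Lambda\{T\}+\beta'Z+b'W-u\big]+(1-\delta)\psi(b'W-u)-\psi(b'W).\tag{3.1}$$
Here $\Lambda$ is a step function with positive jumps $\Lambda\{T_i\}$ at the observed event times, and $\Lambda=\infty$ after the last event. This is the usual zero-tail constraint (Sy and Taylor, 2000).

For $\lambda\in\mathbb R^d$, let $\hat\theta_\lambda$ be any measurable maximizer over $\mathbb R^d$ of
$$\max_\Lambda P_n\ell(\theta,\Lambda)+\lambda'\theta .$$
The profile likelihood estimator is $\hat\theta=\hat\theta_0$. For a unit vector $a$, we estimate the asymptotic variance of $\sqrt n\,a'\hat\theta$ by
$$\hat\sigma_a^2=\sqrt n\;a'(\hat\theta_{a/\sqrt n}-\hat\theta).$$
This is a finite-difference version of linear response (see Giordano, Broderick and Jordan, 2018). It adds only a linear term to the M-step.

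Let $\hat\theta^{(1)}$ and $\hat\theta^{(2)}$ be computed from the first $n_1=\lfloor n/2\rfloor$ subjects and the remaining $n_2$ subjects. Following Quenouille (1949), put
$$\hat\theta^J=2\hat\theta-(n_1\hat\theta^{(1)}+n_2\hat\theta^{(2)})/n .$$
If a maximizer does not exist we set it to zero. If $\hat\sigma_a^2\le0$ we set $\hat\sigma_a=1$.

### 3.2 Score Functions

Almost surely, the estimators are unchanged by the time change $t\mapsto\Lambda_0(t)$. In all formulas we therefore take $\Lambda_0(t)=t$, so that the event $C\ge\tau$ becomes $C=\infty$. Put
$$\eta=b_0'W,\qquad p=\psi'(\eta),\qquad r=e^{\beta_0'Z},\qquad f(t)=E[pre^{-rt}].$$

The EM weight and the conditional variance of $V$ are
$$\gamma=\delta+(1-\delta)\psi'(b'W-u),\qquad w=\gamma(1-\gamma).$$
Let $\zeta=(\alpha,\xi,g)\in\mathcal H=\mathbb R^d\times L_2(f\,dt)$ be a direction for $b$, $\beta$ and the log baseline hazard. Its score is
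$$S_\zeta(\theta,\Lambda)=\gamma\Delta_\zeta-p_b\,\alpha'W+\delta\{\xi'Z+g(T)\},\qquad \Delta_\zeta=\alpha'W-e^{\beta'Z}\int_0^T(\xi'Z+g)\,d\Lambda.\tag{3.2}$$
Terms with zero weight are read as zero. **Omitted arguments always mean $(\theta_0,\Lambda_0)$.** Let $I(\zeta,\zeta_1)=E[S_\zeta S_{\zeta_1}]$.

The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the numbers $K,\varepsilon$ of Section 3.3, and on any exponent $q$ or $\iota$ in the statement.

**Theorem 1:** *Assume A1–A3 below. For each $a\in\mathbb R^d$ there is a unique $\zeta_a=(\alpha_a,\xi_a,g_a)\in\mathcal H$, linear in $a$, such that*
$$I(\zeta_a,\zeta)=a'(\alpha',\xi')'\quad\text{for all }\zeta=(\alpha,\xi,g)\in\mathcal H.$$
*Write $S_a=S_{\zeta_a}$, and define $\phi$ by $a'\phi=S_a(\theta_0,\Lambda_0)$.*

1. *The vector $\phi$ is the efficient influence function for $\theta$. The eigenvalues of $\Sigma=E\phi\phi'$ lie between positive constants depending only on $K$, and $(\alpha_a',\xi_a')'=\Sigma a$.*
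2. *With $\nabla$ denoting differentiation in $\theta$ at fixed $\zeta_a$ and $\Lambda$, we have $E\nabla S_a=-a$. A version of $g_a$ satisfies, for all $t$,*
$$EQ_t=0,\qquad Q_t=Y(t)e^{\beta'Z}\big[\gamma\{\xi_a'Z+g_a(t)\}+w\Delta_{\zeta_a}\big].\tag{3.3}$$
3. *Put $\bar g(t)=1+\sup_{\|a\|=1,\,x\le t}|g_a(x)|$. Then $\bar g(t)\lesssim f(t)^{-\iota}$ for every $\iota>0$. Every moment of $V\bar g(T^*)$, and of $a'\phi$ for unit $a$, is $O(1)$.*

**Remark:** The scores of Mohammad et al. (2019) are not efficient in general. Their survival score corresponds to deleting the term in $w$ from (3.3). The intercept component of their logistic score has covariance $E[wrT]$ with the nuisance score for $g\equiv1$, by (S5.1). This covariance is positive whenever $P(0<C<\infty)>0$. We therefore state our results in terms of $\phi$.

### 3.3 Asymptotic Normality of the MLE

*Assumptions.* Fix $K\ge1$ and $0<\varepsilon\le1/10$. The data law may otherwise vary with $n$.

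**A1:** $P(C\ge\tau\mid X)\ge1/K$ almost surely.

**A2:** $\|\theta_0\|\le K$, and $E\exp\{(a'X)^2/K^2\}\le2$ for all unit vectors $a$.

**A3:** The eigenvalues of $E[WW']$ and $\operatorname{Var}(Z)$ are at least $1/K$.

**A4:** $d\le Kn^{2/3-\varepsilon}$.

A1 is the standard condition of sufficient follow-up. Mohammad et al. do not list it, but some such condition is needed to identify the intercept when the covariates have no effect. We impose no smoothness on $\Lambda_0$ or on the censoring law.

An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-q})$ for every $q$. Below, $a$ and $\lambda$ are deterministic, with $\|a\|=1$ and $\|\lambda\|\le n^{-1/2}$. Define
$$\sigma_a^2=a'\Sigma a,\qquad \mu_a=E[\phi'\nabla S_a]+\tfrac12\operatorname{tr}(\Sigma\,E\nabla^2S_a),\qquad \mathcal R_n=n^\varepsilon\Big(\sqrt{\frac dn}+\frac{d^{3/2}}n\Big).$$
Under A4, $\mathcal R_n\lesssim n^{-\varepsilon/2}$.

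**Theorem 2:** *Under A1–A4, w.h.p. a maximizer $\hat\theta_\lambda$ exists, and every maximizer satisfies $\|\hat\theta_\lambda-\theta_0\|\lesssim\sqrt{(d+n^\varepsilon)/n}$.*

**Theorem 3:** *Under A1–A4, $|\mu_a|\lesssim d$, and w.h.p. every maximizer satisfies*
$$\|\hat\theta_\lambda-\theta_0-P_n\phi-\Sigma\lambda\|\lesssim\frac{d+n^\varepsilon}{n},\tag{3.4}$$
$$\Big|\sqrt n\,a'(\hat\theta_\lambda-\theta_0-P_n\phi-\Sigma\lambda)-\frac{\mu_a}{\sqrt n}\Big|\lesssim\mathcal R_n.\tag{3.5}$$

For a random variable $G$, write $\operatorname{dist}(G)=\sup_x|P(G\le x)-\Phi(x)|$, where $\Phi$ is the standard normal distribution function. Our main result is the following.

**Theorem 4:** *Under A1–A4,*
$$\operatorname{dist}\Big(\frac{\sqrt n\,a'(\hat\theta-\theta_0)}{\hat\sigma_a}\Big)\lesssim\frac{d+n^\varepsilon}{\sqrt n},\tag{3.6}$$
$$\operatorname{dist}\Big(\frac{\sqrt n\,a'(\hat\theta-\theta_0)-\mu_a/\sqrt n}{\hat\sigma_a}\Big)+\operatorname{dist}\Big(\frac{\sqrt n\,a'(\hat\theta^J-\theta_0)}{\hat\sigma_a}\Big)\lesssim\mathcal R_n.\tag{3.7}$$
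*The same bounds hold with $\sigma_a$ in place of $\hat\sigma_a$. The contrast $a'\hat\theta$ is asymptotically linear with the efficient influence function $a'\phi$ whenever $d=o(\sqrt n)$. The contrast $a'\hat\theta^J$ has this property throughout the range A4.*

## 4. Sharpness of the Dimension Condition

**Proposition 1:** *There are models satisfying A1–A3, with an absolute constant $K$, in which $\mu_a\gtrsim d$ for large $d$, both for a coordinate of $b$ and for a coordinate of $\beta$. For these coordinates, if $n^\varepsilon\le d\le n^{2/3-\varepsilon}$ and $n$ is large, the left side of (3.6) is $\gtrsim\min(1,d/\sqrt n)$.*

**Proof:** Take $C=\infty$, so that $\gamma=V$ and $w=0$. Let $W$ and $Z$ have dimensions $d_1,d_2\ge d/3$, and let all coordinates other than the intercept be independent symmetric signs. Let $b_0$ and $\beta_0$ both be $(1,0,\dots,0)'$. Then $p=\psi'(1)>1/2$, and $\Sigma$ is diagonal.

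For the intercept, $S_a(\theta,\Lambda_0)=(V-p_b)/\{p(1-p)\}$. The $b$-block of $\phi$ is $W(V-p)/\{p(1-p)\}$. The first term of $\mu_a$ vanishes, and the second gives
$$\mu_a=\frac{d_1(2p-1)}{2p(1-p)}.$$

For the first coordinate of $\beta$, put
$$i_1=E[V\operatorname{Var}(Z_1\mid T,V)],\qquad z(t)=\{Z_1-E[Z_1\mid T=t,V=1]\}/i_1,\qquad G=Vr\int_0^Tz(t)\,dt.$$
Then $S_a=Vz(T)-G$, $\nabla_\beta S_a=-GZ$ and $\nabla_\beta^2S_a=-GZZ'$. Since $EG=0$ and $Z_j^2=1$, the trace term vanishes. For $j\ge2$, the influence function of $\beta_j$ is $VZ_j(1-rT)/p$.

A standard exponential variable $L$ satisfies $E[(L-1)1\{L>x\}]=xe^{-x}$. Hence each $j\ge2$ contributes to $\mu_a$ the constant
$$p^{-1}E[G(rT-1)]=E[rTz(T)\mid V=1]=i_1^{-1}E\big[T\operatorname{Cov}(e^{Z_1},Z_1\mid T,V)\mid V=1\big]>0.$$
The coordinate $j=1$ contributes $O(1)$.

Finally, apply (3.7) with $\sigma_a$, and with $\varepsilon/3$ in place of $\varepsilon$. In the stated range it gives
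$$P\{a'(\hat\theta-\theta_0)\le0\}=\Phi\Big(-\frac{\mu_a}{\sigma_a\sqrt n}\Big)+o\{\min(1,d/\sqrt n)\}.$$
Studentizing does not change the sign, so the lower bound follows by taking $x=0$. ∎

## 5. Discussion

The profile likelihood estimator has critical dimension $\sqrt n$. If $\mu_a/(\sigma_a\sqrt n)\to m$, its studentized contrast converges to $N(m,1)$. Throughout A4, the failure of ordinary Wald intervals is thus caused by a deterministic shift, which the jackknife removes.

For fixed $d$, we obtain the rate $n^{-1/2+\varepsilon}$ and not $n^{-1/2}$. We do not claim that the exponent $2/3$ is optimal. The theorems concern global maximizers and do not address convergence of the EM algorithm.

# Supplementary Material

Theorem 1 is proved in Section S5, using only Lemma 1.

## S1. Lemmas with Proof

Throughout, $n$ is large and $c$ denotes small positive constants. Put
$$\kappa=1/K,\qquad \nu=\varepsilon/10,\qquad D=d+n^{4\nu},\qquad \pi_n=n^\nu(n^{-1}+D^2n^{-2}).$$
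A4 gives
$$D^{3/2}\lesssim n^{1-15\nu},\qquad n^\nu\sqrt d\,\pi_n\lesssim D/n.\tag{S1.1}$$

Following Erdős, Knowles and Yau (2013), we write $x\prec y$ or $x=O_\prec(y)$ if $|x|\le n^\iota y$ w.h.p. for every $\iota>0$. Such bounds hold simultaneously over subjects, times and parameter values. The unit vector $a$ is fixed unless we say otherwise. The probability bounds do not depend on $a$, so polynomially many directions can be handled at once.

A function $\Omega$ of one subject has *bounded moments* if each $L_q$ norm is $O(1)$. It is *tame* if each $L_q$ norm is $\prec1$, and then $\max_i|\Omega_i|\prec1$. By A2, the variables $r^{\pm1}$, $e^{\pm\eta}$ and $a'X$ have bounded moments. So does $VrT^*$.

We use two published inequalities. Rosenthal's inequality in Hilbert space (Pinelis, 1994) implies that, if $L$ is deterministic and $\|\Xi\|/L$ is tame, then
$$\|(P_n-P)\Xi\|\prec(E\|\Xi\|^2/n)^{1/2}+L/n.\tag{S1.2}$$
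Next, let $k_{ij}$ be a kernel evaluated at subjects $i,j$, with mean zero in each argument. Let $E_i$ integrate over subject $i$. For $q\ge2$, Giné, Latała and Zinn (2000) give
$$E\Big|\sum_{i\ne j}k_{ij}\Big|^q\lesssim n^q(Ek_{12}^2)^{q/2}+n^{1+q/2}\sum_{i=1}^2E(E_ik_{12}^2)^{q/2}+n^2E|k_{12}|^q.\tag{S1.3}$$

Let $s(t)=E[VrY(t)]$, the subdensity of the observed event times.

**Lemma 1:**

*(i) $\kappa f\le s\le f$, $f(1)\gtrsim1$, and $f(t)\lesssim(1+t)^{-q}$ for every $q$.*

*(ii) If $\Omega$ has bounded moments and $\iota>0$, then $E[|\Omega|\{e^{-rt}+VY(t)\}]\lesssim f(t)^{1-\iota}$. Also $E[pe^{-rt}]\gtrsim f(t)^{1+\iota}$.*

*(iii) For unit $\alpha$ or unit $(\xi,y)$, the variable $|\alpha'W|$ or $|\xi'Z+y|$ exceeds $c$ on an event of probability at least $c$ on which $|\eta|+|\log r|\le1/c$.*

**Proof:** Part (i) follows from $s(t)=E[pre^{-rt}1\{C\ge t\}]$, A1, A2 and $re^{-rt}\lesssim r^{1-q}t^{-q}$.

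Hölder's inequality and the moments of $(pr)^{-1}$ give $Ee^{-rt}\lesssim f(t)^{1-\iota}$. Since $E[VY(t)]\le Ee^{-rt}$, a second use of Hölder's inequality gives the first claim of (ii). The other follows from $f(t)\le(E[pe^{-rt}])^{1-\iota}(Er^{1/\iota})^\iota$.

In (iii), the second moments are bounded below by A2 and A3, and the fourth moments are bounded above. Apply the Paley–Zygmund inequality, and remove the small event where $|\eta|+|\log r|$ is large. ∎

**Lemma 2:** *Let $\Omega$ have bounded moments.*

*(i) W.h.p., for all unit vectors $a$,*
$$\max_i\|X_i\|^2\lesssim D,\qquad \sum_i(a'X_i)^21\{|a'X_i|>\log n\}\lesssim D,\qquad P_n[|\Omega||a'X|^3]\lesssim1.$$

*(ii) Let $\Xi$ be a matrix-valued function of one subject, with at most $d$ rows and columns. Suppose $|a_1'\Xi a|\le|\Omega|H_{a,a_1}$ for unit vectors, where the $H_{a,a_1}$ are uniformly subexponential. Then $\|(P_n-P)\Xi\|_{\rm op}\lesssim\sqrt{D/n}$ w.h.p.*

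**Proof:** For fixed $a$ and a set $\mathcal I$ of $k$ subjects, A2 gives $P\{\sum_{\mathcal I}(a'X_i)^2>K^2x\}\le2^ke^{-x}$. A union bound over $\mathcal I$ and a $1/2$-net of the sphere shows that, w.h.p.,
$$\sum_{i\in\mathcal I}(a'X_i)^2\lesssim D+k\log(en/k)\quad\text{for all }a,\mathcal I.$$
Taking $k=1$, and then $\mathcal I=\{i:|a'X_i|>\log n\}$, proves the first two claims. The $k$th largest value of $(a'X_i)^2$ is $\lesssim D/k+\log(en/k)$. Hence $\sum_i|a'X_i|^{3+\nu}\lesssim D^{(3+\nu)/2}+n\lesssim n$. Hölder's inequality and (S1.2) give the third claim.

For (ii), multiply $\Xi$ by $1\{|\Omega|\le n^{1/8}\}$. W.h.p. this changes no observation, and it changes the mean by $O(1/n)$. For $k\ge2$, the $k$th absolute moment of $a_1'\Xi a$ is now at most $k!\,O(1)^kn^{(k-2)/8}$. Bernstein's inequality on $1/4$-nets gives the bound $O(\sqrt{D/n}+n^{1/8}D/n)=O(\sqrt{D/n})$. ∎

**Truncated data.** The following construction is used only in the proofs. Define $t_n$ by $f(t_n)=\pi_n$, so that $1<t_n\prec1$. Events after $t_n$ are called *late*. Put
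$$U=T\wedge t_n,\qquad\delta^\circ=\delta1\{T\le t_n\},\qquad\chi=1\{C<\infty,\ T^*>C\wedge t_n\},$$
$$\Gamma(x)=(1-\chi)Vx+\chi\psi(x).$$
At a parameter $(\theta,\Lambda)$, let
$$u^\circ=e^{\beta'Z}\Lambda(U),\qquad\gamma^\circ=\Gamma'(b'W-u^\circ),\qquad w^\circ=\Gamma''(b'W-u^\circ).$$
Define $S_a^\circ,\Delta^\circ,Q_t^\circ$ by using $(U,\delta^\circ,\gamma^\circ,w^\circ)$ in (3.2) and (3.3), with direction $\zeta_a$. For $t\le t_n$, also define
$$A_t=Y(t)\gamma^\circ e^{\beta'Z},\qquad\omega=\frac{\chi}{1-p_b+p_be^{-u^\circ}},\qquad B_t=Y(t)\,\omega\, p_b\,e^{\beta'Z}\exp\{-e^{\beta'Z}\Lambda(t-)\}.$$
At the truth, $\gamma^\circ$ is the conditional mean of $V$ given $(X,U,\delta^\circ,\chi,(1-\chi)V)$. Conditioning on $(X,C)$ gives
$$\begin{gathered}E[A_t\mid X]=pre^{-rt}P(C\ge t\mid X),\qquad E[B_t\mid X]=pre^{-rt}P(t\le C<\infty\mid X),\\ E[\omega\mid X]=P(C<\infty\mid X)\le1-\kappa.\end{gathered}\tag{S1.4}$$

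As in Murphy (1994), we compare the estimator with a step function built from the truth:
$$\tilde\Lambda(t)=P_n[\delta1\{T\le t\}/s(T)],\qquad t\le t_n.$$
Extend $\tilde\Lambda$ by jumps $1/n$ at the late events. Integrals against $\tilde\Lambda$ without limits are over $[0,t_n]$. On this interval, every candidate $\Lambda$ equals some $\Lambda_h$, where $d\Lambda_h=e^hd\tilde\Lambda$. Put
$$\ell^\circ(\theta,h)=\delta^\circ[\log\Lambda_h\{T\}+\beta'Z]+\Gamma\{b'W-e^{\beta'Z}\Lambda_h(U)\}-\psi(b'W).$$

**Lemma 3:** *The following hold for $t\le t_n$.*

*(i) If $\Omega$ is tame and $G_t$ is $\gamma^\circ Y(t)$ or $e^{-rt}Y(t)$, then $(P_n-P)[\Omega G_t]\prec\sqrt{f(t)/n}$ and $(P_n+P)[|\Omega|G_t]\prec f(t)$.*

*(ii) $|\tilde\Lambda(t)-t|+\sup_{\|a\|=1}|\int_0^tg_a\,d(\tilde\Lambda-\Lambda_0)|\prec\{nf(t)\}^{-1/2}\le n^{-\nu/2}$.*

*(iii) With $\vartheta=\gamma^\circ\{nf(U)\}^{-1/2}$,*
$$P_n[\gamma^\circ/f(U)]\prec1,\qquad P_n[\vartheta Y(t)]\prec\sqrt{f(t)/n},\qquad\sup_{\|a\|=1}P_n[\vartheta\{1+(a'X)^2\}]\prec n^{-1/2}+D/n.$$

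*(iv) The number of late events is $\prec n\pi_n$, and is positive w.h.p.*

**Proof:** Since $f(t)\ge1/n$, Lemma 1 and Hölder's inequality give $E[|\Omega|G_t]\prec f(t)$ for any tame $\Omega$. For fixed $t$, part (i) follows from (S1.2). For uniformity, take $\Omega\ge0$. Choose a polynomially large grid, of mesh at most $1/n$, such that the monotone mean changes by at most $1/n$ on each open cell. Apply the bound at the grid points and their right limits, and use monotonicity. Values of $f$ within a cell are comparable because $|f'|\lesssim1$.

For (ii), write $g_a=a'\mathbf g$. Theorem 1 gives $\|\mathbf g\|\prec1$ on $[0,t_n]$. The summand $\delta1\{T\le t\}(1,\mathbf g(T))/s(T)$ has both norm and second moment $\prec1/f(t)$. Apply (S1.2) on a grid of mesh $1/n$. Between grid points, bound the increments by $\bar g(t_n)$ times those of $\tilde\Lambda+\Lambda_0$.

Integrating $P_n[\gamma^\circ Y(t)]\prec f(t)$ against $d(1/f)$ gives the first bound in (iii). The Cauchy–Schwarz inequality gives the second. For the third, split at $|a'X|=\log n$, and use $\vartheta\le1$ and Lemma 2(i).

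The number in (iv) is binomial. Its mean lies between $\kappa nE[pe^{-rt_n}]$ and $nE[pe^{-rt_n}]$. By Lemma 1(ii), this mean is $\prec n\pi_n$ and at least $n^{\nu/2}$. ∎

Write $v=\theta-\theta_0=(v_b',v_\beta')'$ and $x_i=|v_b'W_i|+|v_\beta'Z_i|$. Call $(\theta,\Lambda)$ *close* for subject $i$ if $x_i\le n^{-\nu/4}$ and, on $[0,t_n]$, $\Lambda$ is a convex combination of $\Lambda_0$ and $\tilde\Lambda$.

The functions $S_a^\circ,A_t,Q_t^\circ$ depend on the parameter through four scalars. These are the two *predictors* $b'W$ and $\beta'Z$, and the two *integrals* $\Lambda(U)$ and $\int_0^Ug_a\,d\Lambda$. Put $H_a=1+|\alpha_a'W|+|\xi_a'Z|$.

**Lemma 4:** *W.h.p., parts (i)–(iii) hold at all close points and for all unit $a$.*

*(i) $\gamma^\circ,\omega,A_t,B_t$ equal $1+o(1)$ times their true values.*

*(ii) The partial derivatives of $S_a^\circ$ in the predictors, of orders one to three, are $\lesssim\Omega_0H_a$, where $\Omega_0$ has bounded moments.*

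*(iii) The functions $A_t,Q_t^\circ$ and their partial derivatives up to order three are $\prec\gamma^\circ Y(t)H_a$. The partial derivatives of $S_a^\circ$ up to order three that involve an integral are $\prec\gamma^\circ H_a$.*

*(iv) Let $\Xi$ be $S_a$, $a_1'\nabla S_a$, $a_1'\nabla^2S_a\,a_2$ or $Q_t$. Then $\Xi^\circ-\Xi$ is tame and $E|\Xi^\circ-\Xi|^j\prec\pi_n$ for $j=1,2$, uniformly over unit vectors and $t\le t_n$.*

*(v) W.h.p., $\ell(\theta,\Lambda)\le\ell^\circ(\theta,h)$ for all $\theta$ and all candidates with $\Lambda=\Lambda_h$ on $[0,t_n]$. If $(\theta,\tilde\Lambda)$ is close, then*
$$\ell^\circ(\theta,0)-\ell(\theta,\tilde\Lambda)\prec(\delta+\gamma^\circ)1\{T>t_n\}.$$
*The empirical mean of the right side is $\prec\pi_n$.*

**Proof:** At a close point, the predictors and $e^{\beta'Z}\Lambda(t)$ differ from their true values by $O_\prec(n^{-\nu/4})$. The function $\log\psi'$ is Lipschitz, and $|\Gamma^{(j)}|\lesssim\Gamma'$ for each fixed $j\ge1$. Parts (i)–(iii) follow by differentiation, with
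$$\Omega_0=1+\gamma^\circ\bar g(U)(1+rU)^4.$$
By conditional Jensen, the moments of $\Omega_0$ are bounded by those of $1+V\bar g(T^*)(1+rT^*)^4$, which are $O(1)$ by Theorem 1.

In (iv), the difference vanishes unless $t_n<T<\infty$. It is bounded by $Y(t_n)(\gamma\Omega_1+\gamma^\circ\Omega_2)$. Here $\Omega_1$ is a function of the observed data, $\Omega_2$ is a function of the truncated data, and $V\Omega_1,V\Omega_2$ are tame. Conditional Jensen and Lemma 1(ii) give the claim.

For (v), suppose a late event exists. Then $\ell=\ell^\circ$ unless $t_n<T<\infty$. For such a censored subject, use $u\ge u^\circ$. For a late event, put $y=e^{\beta'Z}\Lambda\{T\}$, and use $u\ge u^\circ+y$, $\log y\le y$ and $\Gamma(z)\ge z$. This proves $\ell\le\ell^\circ$.

At a close $(\theta,\tilde\Lambda)$, the difference is $\prec1$ for a late event. For a censored subject it is at most $\psi(b'W-u^\circ)\prec\gamma^\circ$, because $\psi(z)\lesssim(1+z_+)\psi'(z)$. Lemma 3 bounds the empirical mean. ∎

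The next lemma controls the nonconcavity. For $1\le R\le\infty$, let $e_R(z)=e^z$ for $z\le R$, and $e_R(z)=e^R(1+z-R)$ for $z>R$. Put
$$F_R(z)=e_R(z)-1-z,\qquad F=F_\infty,\qquad\mathcal K(y,z)=\psi(y+z)-\psi(y)-\psi'(y)z.$$
Thus $\mathcal K(y,z)$ is the Kullback–Leibler divergence between the Bernoulli laws with logits $y$ and $y+z$.

**Lemma 5:** *Fix a subject and arbitrary $\theta,v,h$. Evaluate $u^\circ,\omega,A_t,B_t$ at $(\theta,\tilde\Lambda)$. Then*
$$\begin{aligned}\ell^\circ(\theta+v,h)-\ell^\circ(\theta,0)\le{}&v'\nabla\ell^\circ(\theta,0)+\delta^\circ h(T)-\int A_th\,d\tilde\Lambda-(1-\omega)\mathcal K(b'W,v_b'W)\\&-\int\Big(A_t-\frac{B_t}{1-e^{-R}}\Big)F_R(v_\beta'Z+h)\,d\tilde\Lambda.\end{aligned}\tag{S1.5}$$
*Moreover,*
$$\chi\,\mathcal K\{b'W-u^\circ,\ u^\circ-e^{\beta'Z}\Lambda_h(U)\}\le\int B_tF(h)\,d\tilde\Lambda.\tag{S1.6}$$

**Proof:** Consider an auxiliary subject whose susceptibility is observed and who is followed on $[0,L]$. Under one law, the logit is $y$ and the susceptible hazard is $1$. Under another, they are $y+z$ and $e^{j(\cdot)}$. The divergence between these laws is the right side of (S1.7) below.

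By the chain rule, this divergence is at least the probability of no event times the divergence between the conditional laws of susceptibility given no event. With $L_1=\int_0^Le^{j}$, this reads
$$\{1-\psi'(y)+\psi'(y)e^{-L}\}\,\mathcal K(y-L,\ z+L-L_1)\le\mathcal K(y,z)+\psi'(y)\int_0^LF(j(x))e^{-x}dx.\tag{S1.7}$$

Take $y=b'W$, $z=v_b'W$ and $L=u^\circ$. For each event time $t\le U$, set $j=\log e_R(v_\beta'Z+h(t))$ on the interval $(e^{\beta'Z}\tilde\Lambda(t-),e^{\beta'Z}\tilde\Lambda(t)]$.

We have $F(\log e_R)\le F_R/(1-e^{-R})$. Indeed, $F(\log e_R(x))=F_R(x)+x-\log e_R(x)$, and for $x>R$ we have $x-\log e_R(x)\le x-R\le F_R(x)/(e^R-1)$. Bounding $e^{-x}$ by its value at the left end of each interval gives
$$\chi\,\mathcal K(y-L,\ z+L-L_1)\le\omega\mathcal K(y,z)+\int\frac{B_t}{1-e^{-R}}F_R(v_\beta'Z+h)\,d\tilde\Lambda.$$
The case $v=0$, $R=\infty$ is (S1.6).

Since $\Gamma$ is nondecreasing and $e_R\le\exp$, the $\Gamma$-term of $\ell^\circ(\theta+v,h)$ is at most
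$$\Gamma(y+z-L_1)=\Gamma(y-L)+\Gamma'(y-L)(z+L-L_1)+\chi\,\mathcal K(y-L,\ z+L-L_1).$$
Substituting $L_1-L=e^{\beta'Z}\int_0^U\{v_\beta'Z+h+F_R(v_\beta'Z+h)\}\,d\tilde\Lambda$ proves (S1.5). ∎

Let $\rho(z)=\min(z^2,|z|)$. Then $\rho\lesssim F$. For fixed finite $R$, we have $F_R\asymp\rho$ and $|F_R'(z)|\lesssim|z|\wedge1$. Separating $|y|\le1$ from $|y|>1$ gives
$$|y|z\le(\epsilon_0+z)\rho(y)+z^2/\epsilon_0\qquad(z\ge0,\ \epsilon_0>0).\tag{S1.8}$$

**Lemma 6:** *Let $\Omega$ be tame, $j\in\{0,1\}$, and $R$ a finite constant. For all $t,v,y$,*
$$(P_n-P)[\Omega Y(t)e^{-jrt}F_R(v_\beta'Z+y)]\prec n^{-1/18}\rho(\|v_\beta\|+|y|),$$
$$(P_n-P)[\Omega\,\mathcal K(\eta,v_b'W)]\prec n^{-1/18}\rho(\|v_b\|).$$

**Proof:** Both integrands have the form $\Omega\int_0^{l(X)}G_z\,dz$, with $l$ affine. Let $L$ be $\|v_\beta\|+|y|$ or $\|v_b\|$, respectively. Apart from a factor $Y(t)$, the variable $G_z$ is a function of one true predictor, with supremum and total variation $\lesssim|z|\wedge1$.

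Truncate $\Omega$ at $n^\iota$, at negligible cost. Then $\Omega G_z1\{l(X)\gtrless z\}$ is a signed mixture of indicators, with total mass $\lesssim n^\iota(|z|\wedge1)$. Each set involved is an intersection of at most two half-spaces in $X$, a level set of $\Omega$ and a set $\{T\ge t\}$. These sets have VC dimension $O(d)$, so the VC inequality bounds their deviations by $O_\prec(\sqrt{d/n})=O_\prec(n^{-1/6})$.

The range $|z|\le n^{1/18}L$ therefore contributes $\prec n^{1/9-1/6}\rho(L)$. The rest of the integrand is $\lesssim n^{-1/18}\rho(L)|\Omega||l(X)/L|^3$, which is controlled by A2 and Lemma 2(i). ∎

## S2. Proof of Theorem 2

A tilde denotes evaluation at $(\theta_0,\tilde\Lambda)$. By Lemma 4(i), we can fix a constant $R$ such that $\tilde B_t/(1-e^{-R})\le(1+\kappa/8)B_t$ w.h.p. Put $G_t=(1-\kappa/4)A_t-(1+\kappa/4)B_t$. By (S1.4) and A1, $E[G_t\mid X]\ge(\kappa/2)pre^{-rt}$.

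We claim that w.h.p., for all $t\le t_n$, $v_\beta$ and $y$,
$$P_n\Big[\Big(\tilde A_t-\frac{\tilde B_t}{1-e^{-R}}\Big)F_R(v_\beta'Z+y)\Big]\ge n^{-\nu/4}f(t)\rho(y)+\big(c1\{t\le1\}-n^{-\nu/6}\big)\rho(\|v_\beta\|).\tag{S2.1}$$

*Case $f(t)\ge n^{-1/20}$.* The left side is at least $P_n[G_tF_R(v_\beta'Z+y)]$. By Lemma 6, this is at least
$$cL-O_\prec(n^{-1/18})\{\rho(y)+\rho(\|v_\beta\|)\},\qquad L=E[pre^{-rt}\rho(v_\beta'Z+y)].$$
Since $\rho(y)\lesssim\rho(y+z)+\rho(z)$, we have $L\ge cf(t)\rho(y)-O(\rho(\|v_\beta\|))$. Lemma 1(iii) gives $L\ge c1\{t\le1\}\rho(\|v_\beta\|)$. Average these two bounds with weights $n^{-\nu/5}$ and $1-n^{-\nu/5}$. As $1/20+\nu/5<1/18$, inequality (S2.1) follows.

*Case $f(t)<n^{-1/20}$.* Here $t>1$. The bound on $F_R'$ implies
$$|F_R(y+z)-F_R(y)|\le(\kappa/16)F_R(y)+O(\rho(z)),$$
by separating $|z|\le c|y|$ from $|z|>c|y|$. Hence the left side of (S2.1) is at least
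$$F_R(y)P_nG_t-O\big(P_n[(A_t+B_t)\rho(v_\beta'Z)]\big).$$
Lemma 3 gives $P_nG_t\ge\kappa f(t)/4$ and $P_n(A_t+B_t)^3\prec f(t)$. By Hölder's inequality and Lemma 2, the subtracted term is $\prec n^{-1/60}\rho(\|v_\beta\|)$. This proves (S2.1).

We now average (S1.5) at $\theta=\theta_0$ and bound its other terms. By (S1.4) and Lemmas 1(iii), 4(i) and 6,
$$P_n[(1-\tilde\omega)\mathcal K(\eta,v_b'W)]\ge P_n[\{1-(1+\kappa/4)\omega\}\mathcal K(\eta,v_b'W)]\ge c\rho(\|v_b\|).$$

At the truth, the gradient $((\gamma^\circ-p)W,\ (\delta^\circ-\gamma^\circ u^\circ)Z)$ has mean zero. Replacing $\Lambda_0$ by $\tilde\Lambda$ changes its two scalar factors by $O_\prec(\vartheta)$. Lemmas 2(ii) and 3(iii) therefore give $\|P_n\nabla\ell^\circ(\theta_0,0)\|\lesssim\sqrt{D/n}$.

The term linear in $h$ is $\int h\,(s-P_n\tilde A_t)\,d\tilde\Lambda$. By Lemmas 3 and 4(iii), $|s-P_n\tilde A_t|/f\prec(nf)^{-1/2}\le n^{-\nu/2}$. Applying (S1.8) with $\epsilon_0=n^{-\nu/4}/2$ bounds this term by
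$$n^{-\nu/4}\int\rho(h)f\,d\tilde\Lambda+O_\prec(n^{\nu/4-1}).$$

Integrate (S2.1) with $y=h(t)$, using $\tilde\Lambda(1)\ge1/2$ and $\tilde\Lambda(t_n)\prec1$. Together with Lemma 4(v), these bounds give, for all $v$ and $\Lambda$,
$$P_n\ell(\theta_0+v,\Lambda)+\lambda'v-P_n\ell(\theta_0,\tilde\Lambda)\le O(\sqrt{D/n})\|v\|-c\rho(\|v\|)+O_\prec(\pi_n).$$
By (S1.1), the left side can be nonnegative only if
$$\|v\|\lesssim\sqrt{D/n}.\tag{S2.2}$$

Finally, $\ell\le\delta(\log y-y)$ with $y=e^{\beta'Z}\Lambda\{T\}$. For bounded $\theta$, the criterion therefore tends to $-\infty$ when any jump tends to $0$ or $\infty$. So the maximum is attained, and every maximizer satisfies (S2.2). ∎

## S3. Proof of Theorem 3

When $d\gg\sqrt n$, the bound (S2.2) does not control every $e^{v_\beta'Z_i}$. We first analyse a modified problem, and then show that it has the same solutions.

Let $\Theta_n=\{\theta_0+v:v'\Sigma^{-1}v\le K_1D/n\}$. Choose the constant $K_1$ so that w.h.p. all the maximizers in Theorem 2 are interior points. Define $\bar\ell$ by replacing $u$ in (3.1) with $\bar r\Lambda(T)$, where $\bar r=r\,e_1(v_\beta'Z)$. Then $\bar\ell$ is continuously differentiable and $\bar\ell\ge\ell$, with equality when $v_\beta'Z\le1$.

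The maximum of $P_n\bar\ell+\lambda'\theta$ over $\theta\in\Theta_n$ and $\Lambda$ is attained, as in Section S2. Let $(\theta,\Lambda)$ be any maximizer, with $\theta=\theta_0+v$ and $\Lambda=\Lambda_h$ on $[0,t_n]$. In Steps 1–3, a hat denotes evaluation at $(\theta,\tilde\Lambda)$.

**Step 1: exceptional subjects and risk sets.** Since $x_i=\max_\pm|v_b'W_i\pm v_\beta'Z_i|$, Lemma 2 gives
$$\sum_ix_i^21\{x_i>\|v\|\log n\}\lesssim D^2/n.\tag{S3.1}$$
Let $\mathcal E=\{i:x_i>n^{-\nu/4}\}$ and $P_n^-=n^{-1}\sum_{i\notin\mathcal E}$. As $\|v\|\log n<n^{-\nu/4}$,
$$n^{-1}\sum_{i\in\mathcal E}(1+x_i)^2\lesssim n^{-\nu/2}\pi_n.\tag{S3.2}$$
By (S1.4), (S3.2) and Lemmas 3 and 4(i), uniformly for $t\le t_n$,
$$P_n^-\hat A_t=s(t)+o(f(t)),\qquad P_n^-\hat B_t\le s(t)-\kappa f(t)+o(f(t)).\tag{S3.3}$$

More precisely, for $G_t=A_t$ or $G_t=Q_t^\circ$,
$$P_n^-\hat G_t=EG_t+v'E\nabla G_t+O_\prec\big(\sqrt{\pi_nf(t)}\big).\tag{S3.4}$$
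To see this, make the following approximations in order, using Lemmas 3 and 4(iii).

- Linearizing in $\theta$ costs $\prec P_n[\gamma^\circ Y(t)x^2]\prec f(t)D/n+D^2/n^2$, by (S3.1).
- Replacing $\tilde\Lambda$ by $\Lambda_0$ costs $\prec P_n[\vartheta Y(t)]\prec\sqrt{f(t)/n}$.
- Restoring the subjects in $\mathcal E$ costs $\prec\pi_n$.
- Replacing $P_n$ by $P$, coordinate by coordinate, costs $\prec\sqrt{f(t)/n}\,(1+\sqrt d\|v\|)$.

Each error is $\prec\sqrt{\pi_nf(t)}$, which proves (S3.4).

Define
$$m_a=\sup_{t\le t_n}\{|v'E\nabla A_t|+|v'E\nabla Q_t^\circ|\}/f(t).$$
Testing against unit vectors gives $\|E\nabla G_t\|\prec f(t)$, so $m_a\prec\|v\|$. Also $EA_t=s(t)$, and $EQ_t^\circ\prec\pi_n$ by (3.3) and Lemma 4(iv). Hence
$$\{|P_n^-\hat A_t-s(t)|+|P_n^-\hat Q_t^\circ|\}/f(t)\prec m_a+\sqrt{\pi_n/f(t)}.\tag{S3.5}$$

**Step 2: the baseline hazard.** Let $J=\int F(h)f\,d\tilde\Lambda$. For a subject in $\mathcal E$,
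$$\bar\ell(\theta,\Lambda)-\bar\ell(\theta,\tilde\Lambda)\le\delta^\circ h(T)+O_\prec(1+x_i).$$
This uses $0\le\psi'\le1$ and $\bar r\{1+\tilde\Lambda(t_n)\}\prec1+x_i$. For a late event it also uses $\log y-\bar ry\le-\log\bar r\le|\log r|+x_i$.

For the other subjects, use Lemma 4(v), and (S1.5) with zero increment in $\theta$ and $R=\infty$. Since $(\theta,\Lambda)$ is a maximizer,
$$0\le\int\big\{h\,(s-P_n^-\hat A_t)-F(h)P_n^-(\hat A_t-\hat B_t)\big\}\,d\tilde\Lambda+O_\prec(\pi_n).$$
By (S3.3), $P_n^-(\hat A_t-\hat B_t)\ge\kappa f/2$ and $|s-P_n^-\hat A_t|/f=o(1)$. Apply (S1.8) with a small constant $\epsilon_0$, and then (S3.5). This yields
$$J\prec m_a^2+\pi_n.\tag{S3.6}$$

**Step 3: the score equation.** Consider a subject outside $\mathcal E$. Write $\gamma_h,u_h,\Delta_h$ for the truncated quantities at $(\theta,\Lambda_h)$, and $\hat\gamma,\hat u,\hat w,\hat\Delta$ for those at $(\theta,\tilde\Lambda)$. Put
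$$L=e^{\beta'Z}\int_0^UF(h)\,d\tilde\Lambda,\qquad k=\chi\,\mathcal K(b'W-\hat u,\ \hat u-u_h).$$
By (S1.6) and (S3.3), $P_n^-(\hat\gamma L+k)\lesssim J$. We use three elementary bounds:
$$|\gamma_h-\hat\gamma-\hat w(\hat u-u_h)|\le k,\qquad(\sqrt{\gamma_h}-\sqrt{\hat\gamma})^2\le k,\qquad|u_h-\hat u|+|\Delta_h-\hat\Delta|\prec\sqrt L+L.$$
The first follows from $|\psi'''|\le\psi''$. The second compares Hellinger distance with Kullback–Leibler divergence. The third follows from $|e^h-1|\lesssim\sqrt{F(h)}+F(h)$ and $\hat u\prec1$.

These bounds imply
$$|\gamma_h-\hat\gamma||\Delta_h-\hat\Delta|\prec\hat\gamma L+k,\qquad\gamma_h(1+u_h)\prec\hat\gamma(1+L)+k.\tag{S3.7}$$
Indeed, if $\gamma_h\le4\hat\gamma$, then $|\gamma_h-\hat\gamma|\le3\min(\hat\gamma,\sqrt{\hat\gamma k})$. Otherwise $\gamma_h\le4k$ and $u_h<\hat u$, so that $u_h,\Delta_h,\hat\Delta\prec1$.

Now
$$S_a^\circ(\theta,\Lambda_h)-S_a^\circ(\theta,\tilde\Lambda)=\hat\Delta(\gamma_h-\hat\gamma)+\hat\gamma(\Delta_h-\hat\Delta)+(\gamma_h-\hat\gamma)(\Delta_h-\hat\Delta).$$
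Writing $e^h-1=h+F(h)$ shows that this equals $-\int h\,\hat Q_t^\circ\,d\tilde\Lambda+O_\prec(\hat\gamma L+k)$. By (S1.8), (S3.5) and (S3.6),
$$P_n^-S_a^\circ(\theta,\Lambda_h)-P_n^-S_a^\circ(\theta,\tilde\Lambda)\prec m_a^2+\pi_n.\tag{S3.8}$$

Next, differentiate the modified criterion along the path that moves $\theta$ in direction $\Sigma a$ and moves the log jumps on $[0,t_n]$ in direction $g_a$. By the Lagrange condition on $\Theta_n$, the derivative equals $\varsigma\,a'v$, where $\varsigma\ge0$ does not depend on $a$. We have $\varsigma=0$ if $\theta$ is interior.

Let $\bar\gamma$ be the EM weight for $\bar\ell$, and put $l=\bar\gamma\bar r\{\Lambda(T)-\Lambda(t_n)\}_+$. Summing the likelihood equations for the late jumps shows that $\sum_il_i$ is the number of late events. So $P_nl\prec\pi_n$. Also,
$$\Lambda(t_n)\lesssim\int\{1+F(h)\}\,d\tilde\Lambda\prec1+J/\pi_n.$$
Each subject's derivative equals $S_a^\circ(\theta,\Lambda_h)$, except in two cases.

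- For $i\in\mathcal E$, the whole derivative is $\prec(1+x_i)\{1+\Lambda(t_n)\}+l_i$, because $e_1'\le e_1$.
- For $i\notin\mathcal E$ with $t_n<T_i<\infty$, it differs from $S_a^\circ(\theta,\Lambda_h)$ by $O_\prec\{(\delta+\gamma_h)(1+u_h)+l\}$.

By (S3.2), (S3.7) and Lemma 3, these terms contribute $O_\prec(\pi_n+J)$ to the average. With (S3.6) and (S3.8), we obtain
$$P_n^-S_a^\circ(\theta,\tilde\Lambda)+a'\Sigma\lambda-\varsigma\,a'v\prec m_a^2+\pi_n.\tag{S3.9}$$

**Step 4: the score at $\theta_0$.** We show that
$$P_nS_a^\circ(\theta_0,\tilde\Lambda)-a'P_n\phi\prec\pi_n.\tag{S3.10}$$
Lemma 4(iv) and (S1.2) give $P_n(S_a^\circ-S_a)\prec\pi_n$. A Taylor expansion in the two integrals gives
$$P_nS_a^\circ(\theta_0,\tilde\Lambda)-P_nS_a^\circ=-\int_0^{t_n}P_nQ_t^\circ\,d(\tilde\Lambda-\Lambda_0)+O_\prec\big(P_n[\gamma^\circ/\{nf(U)\}]\big).$$
The remainder is $\prec1/n$, and the part of the integral due to $EQ_t^\circ$ is $\prec\pi_n$. The rest is $-n^{-2}\sum_{i,j}k_{ij}$, where
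$$k_{ij}=\int_0^{t_n}(Q_{t,i}^\circ-EQ_t^\circ)\Big\{\frac{dN_j(t)}{s(t)}-dt\Big\},\qquad N_j(t)=\delta_j1\{T_j\le t\}.$$

This kernel has mean zero in each argument. Since $E(Q_t^\circ)^2\prec f(t)$, we have $Ek_{12}^2\prec1$. Since $1/s\le n$ on $[0,t_n]$, each of $|k_{12}|$, $E_1k_{12}^2$ and $E_2k_{12}^2$ is at most $n$ times a tame variable. Thus (S1.3), with $q$ large, gives $\sum_{i\ne j}k_{ij}\prec n$. Finally, $\sum_i|k_{ii}|\prec n\{\tilde\Lambda(t_n)+t_n\}\prec n$. This proves (S3.10).

**Step 5: expansion in $\theta$.** Define a matrix $M$ and a vector $\mathcal T$, neither depending on $a$, by
$$M'a=a+P_n\nabla S_a^\circ(\theta_0,\tilde\Lambda),$$
$$a'\mathcal T=P_n^-\big[S_a^\circ(\theta,\tilde\Lambda)-S_a^\circ(\theta_0,\tilde\Lambda)-v'\nabla S_a^\circ(\theta_0,\tilde\Lambda)\big].$$
Lemmas 2(i) and 4(ii) give $\|\mathcal T\|\lesssim\sup_aP_n[\Omega_0H_ax^2]\lesssim\|v\|^2$. By $E\nabla S_a=-a$ and Lemmas 3(iii) and 4(iii)–(iv),
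$$\sup_{\|a\|=1}\|M'a-(P_n-P)\nabla S_a^\circ\|\prec n^{-1/2}+D/n.\tag{S3.11}$$
Lemma 2(ii) then gives $\|M\|_{\rm op}\lesssim\sqrt{D/n}$.

Restoring $\mathcal E$ in the constant and linear Taylor terms costs $O_\prec(\pi_n)$. So (S3.9) and (S3.10) yield
$$(1+\varsigma)\,a'v=a'(P_n\phi+\Sigma\lambda+Mv+\mathcal T)+O_\prec(m_a^2+\pi_n),\qquad\|Mv+\mathcal T\|\lesssim D/n.\tag{S3.12}$$

**Step 6: proof of (3.4).** Insert the crude bound $m_a^2\prec D/n$ into (S3.12). For every deterministic unit vector $a$, this gives
$$a'v\prec n^{-1/2}+D/n\lesssim\sqrt{\pi_n}.\tag{S3.13}$$

We use (S3.13) to improve the bound on $m_a$. Write $\nabla A_t=Y(t)\Xi_1$ and $\nabla Q_t^\circ=Y(t)\{\Xi_2+g_a(t)\Xi_1\}$, where $\Xi_1,\Xi_2$ do not depend on $t$. Each deterministic curve $t\mapsto E[Y(t)\Xi_j]$ has norm $\prec f(t)$ and total variation at most $E\|\Xi_j\|\prec\sqrt d$. It therefore has an $n^{-2}$-net of at most $n^3$ points. Applying (S3.13) to those directions gives
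$$m_a\prec\sqrt{\pi_n}.\tag{S3.14}$$

Apply (S3.12) again, now to the $d$ coordinate vectors. By (S3.14) and (S1.1), w.h.p.
$$\|(1+\varsigma)v-P_n\phi-\Sigma\lambda\|\lesssim D/n+n^\nu\sqrt d\,\pi_n\lesssim D/n.\tag{S3.15}$$

It remains to remove the modification. Let $\phi_\beta$ be the $\beta$-block of $\phi$. Separating subject $i$ and conditioning on $Z_i$ gives $Z_i'P_n\phi_\beta\prec\sqrt{d/n}$. Hence, by (S3.15) and Lemma 2,
$$\max_i|v_\beta'Z_i|\prec\sqrt{D/n}+D^{3/2}/n\lesssim n^{-15\nu}.$$
So $\bar\ell=\ell$ at every maximizer of the modified problem, and the two maxima coincide. Since $\bar\ell\ge\ell$, every original maximizer solves the modified problem. It is interior to $\Theta_n$, so $\varsigma=0$. Now (S3.15) proves (3.4).

**Step 7: proof of (3.5).** Put $\varrho_n=\sqrt{D/n}\,(n^{-1/2}+D/n)$, so that $\pi_n\lesssim\varrho_n$. Let $H=E\nabla^2S_a$. By Lemma 4, $\|H\|_{\rm op}\lesssim1$, and each coordinate of $\nabla S_a$ has bounded second moment. Hence $|\mu_a|\lesssim d$.

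We have $a'\mathcal T=\frac12v'Hv+O_\prec(\varrho_n)$, by the following bounds.

- The cubic Taylor remainder is $\prec\|v\|^3$.
- Restoring $\mathcal E$ in the quadratic term costs $\prec\pi_n$.
- Replacing $P_n\nabla^2S_a^\circ(\theta_0,\tilde\Lambda)$ by $H$ costs $\prec\sqrt{D/n}\,\|v\|^2$, by Lemmas 2(ii), 3(iii) and 4.

Likewise, (S3.11) gives $a'Mv=v'(P_n-P)\nabla S_a^\circ+O_\prec(\varrho_n)$. By (S3.15), $\|v-P_n\phi\|\lesssim n^{-1/2}+D/n$. Substituting into (S3.12) gives
$$a'(v-P_n\phi-\Sigma\lambda)=(P_n\phi)'(P_n\Xi)+O_\prec(\varrho_n),\qquad\Xi=\nabla S_a^\circ-E\nabla S_a^\circ+\tfrac12H\phi.$$

Both $\phi$ and $\Xi$ are centred, and their unit projections have bounded moments. Thus $E|\phi_1'\Xi_2|^q\lesssim d^{q/2}$, where the subscripts now index subjects. By (S1.3), $\sum_{i\ne j}\phi_i'\Xi_j\prec n\sqrt d$.

On the diagonal, $(P_n-P)[\phi'\Xi]\prec d/\sqrt n$. Lemma 4(iv) gives $E[\phi'\Xi]-\mu_a\prec d\sqrt{\pi_n}\lesssim\sqrt d$. Therefore
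$$a'(v-P_n\phi-\Sigma\lambda)=\mu_a/n+O_\prec(\varrho_n).$$
Since $D\le2n^{4\nu}d$, we have $n^\nu\sqrt n\,\varrho_n\lesssim\mathcal R_n$. This proves (3.5). ∎

## S4. Proof of Theorem 4

Let $G_n=\sqrt n\,a'P_n\phi/\sigma_a$. By Theorem 1 and the Berry–Esseen theorem, $\operatorname{dist}(G_n)\lesssim n^{-1/2}$.

Subtracting the expansions of Theorem 3 at $\lambda=a/\sqrt n$ and $\lambda=0$ gives, w.h.p.,
$$|\hat\sigma_a^2-\sigma_a^2|\lesssim\min\{(d+n^\varepsilon)/\sqrt n,\ \mathcal R_n\}.$$

Each half-sample satisfies A1–A4 with a larger $K$. Apply (3.5) to the three estimators that make up $\hat\theta^J$. Their linear terms combine to $P_n\phi$, and their bias terms combine to $2\mu_a/n-\mu_a/n-\mu_a/n=0$. Thus, w.h.p.,
$$|\sqrt n\,a'(\hat\theta^J-\theta_0-P_n\phi)|\lesssim\mathcal R_n.$$

Each statistic in the theorem is therefore $(G_n+z_1)/(1+z_2)$, where w.h.p. $|z_1|$ and $|z_2|$ are at most a constant times the asserted rate. The functions $\Phi'(x)$ and $x\Phi'(x)$ are bounded, so (3.6) and (3.7) follow. The assertions of asymptotic linearity follow from (3.4) and the last display. ∎

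## S5. The Efficient Influence Function by Projection: Proof of Theorem 1

**The information form.** Replacing $\gamma$ by $V$ in (3.2) gives the complete-data score
$$S_\zeta^c=(V-p)\alpha'W+\int(\xi'Z+g)\{dN(t)-VrY(t)\,dt\},$$
where $N(t)=\delta1\{T\le t\}$. The integral is a martingale integral given $(V,X,C)$. So the variance is
$$I^c(\zeta,\zeta)=E[p(1-p)(\alpha'W)^2]+\int_0^\infty E\big[pre^{-rt}1\{C\ge t\}\{\xi'Z+g(t)\}^2\big]dt.$$
The score $S_\zeta$ is the conditional mean of $S_\zeta^c$ given the observed data, and $S_\zeta^c-S_\zeta=(V-\gamma)\Delta_\zeta$. This gives the missing-information identity of Louis (1982):
$$I(\zeta,\zeta_1)=I^c(\zeta,\zeta_1)-E[w\Delta_\zeta\Delta_{\zeta_1}].\tag{S5.1}$$

Let $I^u$ be $I^c$ without the factor $1\{C\ge t\}$. On the event $C=\infty$ we have $S_\zeta=S_\zeta^c$. Hence A1 gives, as quadratic forms,
$$I^u\ge I^c\ge I\ge\kappa I^u\ge\kappa I^c.\tag{S5.2}$$
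Restricting to $t\le1$ and using Lemma 1(iii), we get $I^u(\zeta,\zeta)\gtrsim\|\alpha\|^2+\|\xi\|^2$. Also $\int g^2f\lesssim I^u(\zeta,\zeta)+\|\xi\|^2$, and $I^u(\zeta,\zeta)\lesssim\|\zeta\|_{\mathcal H}^2$. Thus $I$ is equivalent to the inner product of $\mathcal H$, with constants depending only on $K$.

The Riesz theorem now gives $\zeta_a$. The identity $a_1'\Sigma a=I(\zeta_{a_1},\zeta_a)$ identifies its Euclidean part as $\Sigma a$. Norm equivalence bounds the eigenvalues of $\Sigma$.

Bounded $g$ are dense and generate the submodels $d\Lambda=e^{xg}d\Lambda_0$. So $S_a$ belongs to the tangent space. It is orthogonal to the scores for the law of $(X,C)$, because $E[S_a\mid X,C]=0$. By its defining equation, it is therefore the canonical gradient of $a'\theta$. This proves part 1.

Differentiating (3.2) and using (S5.1) gives $-a_1'E\nabla S_a=I(\zeta_a,(a_1,0))=a'a_1$. Similarly, $0=I(\zeta_a,(0,g_1))=\int g_1(t)EQ_t\,dt$ for all $g_1$. Thus (3.3) holds almost everywhere. Solving it for $g_a(t)$ defines a version, linear in $a$, for which it holds everywhere. This proves part 2. Related integral equations for transformation models appear in Dabrowska (2006).

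**Growth of the least favourable direction.** Fix a unit vector $a$. Write $g=g_a$, $G(t)=\int_0^tg$, $\Pi(dt)=E[wr^2;T\in dt]$ and $\bar\Pi(t)=\Pi[t,\infty)$. Equation (3.3) reads
$$s(t)g(t)=z(t)+\int_{[t,\infty)}G\,d\Pi,\tag{S5.3}$$
where
$$z(t)=-E\big[Y(t)r\{\gamma\,\xi_a'Z+w(\alpha_a'W-rT\xi_a'Z)\}\big].$$
Since $w\le\gamma$ and $VrT^*$ has bounded moments, Lemma 1 gives $|z|+\bar\Pi\lesssim f^{1-\iota}$ and $\int_t^\infty z^2/s\lesssim f(t)^{1-3\iota}$, for small $\iota>0$.

Put $g_1=g1_{[t,\infty)}$ and $G_1(x)=\int_0^xg_1$. By (S5.1) and (S5.2), $\int G_1^2\,d\Pi\le(1-\kappa)\int g_1^2s$. Multiplying (S5.3) by $g_1$ and integrating gives
$$\int g_1^2s=\int g_1z+\int G_1^2\,d\Pi+G(t)\int G_1\,d\Pi.$$
By the Cauchy–Schwarz inequality,
$$\kappa\Big(\int g_1^2s\Big)^{1/2}\le\Big(\int_t^\infty z^2/s\Big)^{1/2}+|G(t)|\bar\Pi(t)^{1/2}.$$
The integral in (S5.3) is at most $|G(t)|\bar\Pi(t)+\{\bar\Pi(t)\int g_1^2s\}^{1/2}$ in absolute value. Hence
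$$|g(t)|\le O(f(t)^{-2\iota})+2\kappa^{-2}|G(t)|\,\bar\Pi(t)/f(t).\tag{S5.4}$$

To apply Gronwall's inequality, we bound $\int_0^t\bar\Pi/f$. Put $y(x)=\log\{f(0)/f(x)\}$ and $L_x=pre^{-rx}/f(x)$, so that $EL_x=1$. Since $w\le(1-\delta)\gamma$,
$$\bar\Pi(x)/f(x)\le E\big[L_x\,re^{-r(C-x)}1\{x\le C<\infty\}\big].$$
Moreover, $\partial_xL_x=\{y'(x)-r\}L_x$. Under the density $L_x$, the variable $r$ has mean $y'(x)$ and variance $-y''(x)$. Therefore
$$\int_0^t\frac{\bar\Pi}{f}\le E\sup_{x\le t}L_x\le1+\int_0^t\sqrt{-y''}\le1+\sqrt{\log(1+t)\{y'(0)+y(t)\}}.$$
The last step uses the Cauchy–Schwarz inequality and $\int_0^t(1+x)(-y'')\,dx\le y'(0)+y(t)$.

By Lemma 1(i), $\log(1+t)\le y(t)/q+O(1)$ for every $q$. Also $y'(0)\lesssim1$. Hence, for every $\iota>0$,
$$2\kappa^{-2}\int_0^t\bar\Pi/f\le\iota\,y(t)+O(1).$$
Gronwall's inequality applied to (S5.4) now gives $|G(t)|\lesssim tf(t)^{-3\iota}\lesssim f(t)^{-4\iota}$. Substituting back gives $|g(t)|\lesssim f(t)^{-5\iota}$. As $\iota$ is arbitrary, the bound on $\bar g$ follows.

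Finally, $E[Vf(T^*)^{-1/2}]=\int f^{1/2}\lesssim1$. So $V\bar g(T^*)$ has bounded moments, and hence so does $S_{\zeta_a}^c$. By conditional Jensen, so does $a'\phi$. This proves part 3. ∎
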